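\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\lcm}{lcm}

\title{Powers of propositional logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Sequential composition of propositional Horn programs is not associative, so a power of a program depends on its bracketing. For every $n\geq 32$, we construct a program with $n$ atoms and fewer than $18n$ rules, one of whose powers takes at least $2^{2^{n-14}}$ values as the brackets vary. There are only $2^{n2^n}$ programs in all. If brackets are always nested to the left, we show that the largest number of distinct powers of a program is $\exp((1+o(1))\sqrt{W\ln W})$, where $W=\binom{n}{\lfloor n/2\rfloor}$. Finally, $(2+o(1))\log_2k$ atoms are necessary and sufficient for the existence of a program whose $k$-th power has a different value for every bracketing.
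\end{abstract}
\maketitle

\section{Introduction}

The sequential composition of two propositional Horn programs unfolds every body atom of the first program by a rule of the second. Anti\'c \cite{Antic} introduced this operation into logic programming. He used it to decompose programs and to express the least model of a program through its powers.

Composition is not associative, but \cite{Antic} contains several results that limit the failure. Associativity holds for Krom programs, whose rules have at most one body atom. It holds for minimalist programs, which have at most one rule per head. It also holds for all programs modulo subsumption equivalence, that is, if programs with the same immediate consequence operator are identified. Powers are defined in \cite[\S6.2]{Antic} by nesting all brackets to the left, and their union, the Kleene star, is observed to be a finite union.

The \textbf{purpose of this paper} is to find the limits of these results. We ask how many programs can be obtained by composing a single program with itself.

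Our \textbf{motivation} is that composition was designed to be a \emph{syntactic} operation, able to tell subsumption equivalent programs apart. Counting powers measures how much more it sees than the semantics does. The answer turns out to depend drastically on the convention about brackets.

The \textbf{main results} are the following, where $n$ is the number of atoms and $\log$ is the binary logarithm.
\begin{enumerate}
\item Brackets alone can select an arbitrary subset from a constant fraction of all rules with a given head. For $n\geq32$, this yields a program with fewer than $18n$ rules, one power of which has at least $2^{2^{n-14}}$ values (Theorem~\ref{thm:main}). These values are all subsumption equivalent. Apart from the rules for four atoms, the program is a permutation program, and hence both Krom and minimalist. For programs of this shape, the exponent $2^{n-14}$ is optimal up to a constant factor. For arbitrary programs, a factor $O(n)$ in the exponent remains open.

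\item Left-nested powers stay close to the semantics. Their period divides $\lcm(1,\ldots,n)$ times the period of the immediate consequence operator (Theorem~\ref{thm:period}). We deduce that their largest possible number is $\exp((1+o(1))\sqrt{W\ln W})$ with $W=\binom{n}{\lfloor n/2\rfloor}$ (Theorem~\ref{thm:left}). Freeing the brackets therefore raises the double logarithm of the maximal number of powers from $n/2+O(\log n)$ to $n+O(\log n)$.

\item For every $k\geq3$, there is a program whose bracketed $k$-th powers are pairwise distinct and form a copy of the Tamari lattice under inclusion. It has $2\log k+O(\log\log k)$ atoms, which is optimal up to the error term (Theorem~\ref{thm:Tamari}).
\end{enumerate}

\section{Preliminaries}

This section fixes our notation for programs and bracketings and lists the classical results that we use.

\subsection{Propositional Logic Programs}

Throughout, $A$ is an alphabet of $n\geq1$ atoms. A \emph{rule} $a\leftarrow B$ consists of a \emph{head} $a\in A$ and a \emph{body} $B\subseteq A$, and a \emph{program} is a set of rules. There are $n2^n$ rules and $2^{n2^n}$ programs. A \emph{permutation program} on $D\subseteq A$ has the form $\{d\leftarrow\pi(d)\mid d\in D\}$ for a permutation $\pi$ of $D$.

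The \emph{composition} of \cite[\S3]{Antic} can be written as
\[
PR=\Big\{a\leftarrow\bigcup_{b\in B}E_b\;\Big|\;a\leftarrow B\in P,\text{ and }b\leftarrow E_b\in R\text{ for each }b\in B\Big\}.
\]
Exactly one rule of $R$ is chosen for each atom of $B$. The unit is $1=\{a\leftarrow a\mid a\in A\}$. Composition is monotone in both arguments and satisfies
\begin{equation}\label{equ:semi}
(PQ)R\subseteq P(QR);
\end{equation}
see \cite[Lemma 1]{FS}. The \emph{immediate consequence operator} of $P$ is the monotone map on $2^A$ given by
\[
T_P(I)=\{a\mid a\leftarrow B\in P\text{ for some }B\subseteq I\}.
\]
We have $T_{PR}=T_P\circ T_R$ by \cite[\S6.1]{Antic}. Programs with the same operator are \emph{subsumption equivalent}.

\subsection{Bracketings}

A \emph{bracketing} $\beta$ of \emph{length} $k$ is a full binary tree with $k$ leaves, numbered from left to right. We write $\beta(P_1,\ldots,P_k)$ for the product that it describes, and we call $\beta(P):=\beta(P,\ldots,P)$ a \emph{bracketed $k$-th power} of $P$. All bracketed $k$-th powers have the operator $T_P^k$, the $k$-fold iterate of $T_P$. The \emph{left-nested powers} are $P^1=P$ and $P^{k+1}=P^kP$.

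In the \emph{Tamari order}, $\beta\leq\gamma$ if $\gamma$ arises from $\beta$ by a sequence of \emph{rotations}, each replacing a subtree $(\alpha_1\alpha_2)\alpha_3$ by $\alpha_1(\alpha_2\alpha_3)$. By \eqref{equ:semi} and monotonicity,
\begin{equation}\label{equ:mono}
\beta\leq\gamma\quad\Rightarrow\quad\beta(P_1,\ldots,P_k)\subseteq\gamma(P_1,\ldots,P_k).
\end{equation}
For $1\leq j<k$, let $s_\beta(j)$ be the number of leaves to the left of the smallest subtree containing the leaves $j$ and $j+1$. Thus $0\leq s_\beta(j)<j$.

\begin{fact}[\cite{HT,Pallo}]\label{fact:HT}
The Tamari order on bracketings of length $k$ is a lattice order, and $\beta\leq\gamma$ iff $s_\beta(j)\leq s_\gamma(j)$ for all $j$.
\end{fact}

\subsection{Combinatorial Tools}

Put $W_n:=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$ and $\Lambda_n:=\lcm(1,\ldots,n)$. By Sperner's theorem, an antichain in $2^A$ has at most $W_n$ members. We also use Menger's theorem on vertex-disjoint paths, Chebyshev's bound $O(x/\log x)$ on the number of primes up to $x$, and the next two facts.

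\begin{fact}[\cite{Landau}]\label{fact:Landau}
The largest order $g(N)$ of a permutation of $N$ points satisfies $\ln g(N)\sim\sqrt{N\ln N}$.
\end{fact}

\begin{fact}[\cite{Schwarz}]\label{fact:Schwarz}
The sequence of powers of a binary relation on $N$ points is periodic from the exponent $(N-1)^2+1$ on.
\end{fact}

\section{Bracketed Powers}\label{sec:bracketed}

In this section, we construct a program that reads a list of rule bodies from the bracketing of one of its powers and produces those bodies (Theorem~\ref{thm:main}).

\subsection{Derivations}

We only need bracketings of a simple kind. Let $O\subseteq\{1,\ldots,k-1\}$ contain no two consecutive numbers. The bracketing $\beta_O$ first multiplies the factors $j$ and $j+1$ for each $j\in O$. It then multiplies these pairs and the remaining factors from left to right. For instance, if $k=4$, then $\beta_{\{2\}}(U)=(U(UU))U$. We call the elements of $O$ \emph{open levels}, and the other elements of $\{0,\ldots,k\}$ \emph{closed levels}.

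\begin{definition}
An \emph{$O$-derivation} of $a\leftarrow C$ from $U$ is a finite directed graph whose nodes are labelled by atoms and arranged in levels $0,\ldots,k$. Edges lead from one level to the next, and the following conditions hold.
\begin{enumerate}
\item Level $0$ is a single node labelled $a$, every other node has at least one parent, and the set of labels on level $k$ is $C$.
\item If a node on a level $j<k$ has label $b$, then its children have distinct labels, and these form the body of a rule of $U$ with head $b$.
\item The nodes on each closed level have distinct labels.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:derivation}
A rule belongs to $\beta_O(U)$ iff it has an $O$-derivation from $U$.
\end{lemma}
\begin{proof}
We use induction along the closed levels, where level $0$ corresponds to the unit program. Let $i<j$ be consecutive closed levels. The factor between them is $U$ if $j=i+1$, and $UU$ if $j=i+2$. Consider a derivation up to level $i$, and let $B$ be the set of labels on that level. There is exactly one node for each $b\in B$.

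If $j=i+1$, extending the derivation to level $j$ amounts to choosing one rule of $U$ for each $b\in B$. The new set of labels is the union of the chosen bodies.

If $j=i+2$, then in any extension the labels of the grandchildren of the node $b$ form the body of a rule of $UU$ with head $b$. The set of labels on level $j$ is the union of these bodies. Conversely, any choice of one rule of $UU$ for each $b\in B$ is realized by giving each $b$ its own children on the open level $i+1$ and identifying equally labelled nodes on level $j$.

In both cases, the possible sets of labels on level $j$ are exactly those given by the definition of composition.
\end{proof}

So the brackets only decide on which levels two branches may carry the same atom without merging. With three branches, this is enough both to force and to forbid the use of a rule.

\begin{example}\label{exa:switch}
Let $Q=\{w\leftarrow x_1,x_2,x_3\}$, let
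\[
S=\left\{\begin{array}{l}x_1\leftarrow x_1\\x_2\leftarrow x_1\\x_2\leftarrow x_2,d\\x_3\leftarrow x_3\end{array}\right\}
\quad\text{and}\quad
S'=\left\{\begin{array}{l}x_1\leftarrow x_1\\x_1\leftarrow x_2\\x_2\leftarrow x_3\\x_3\leftarrow x_3\\d\leftarrow d\end{array}\right\},
\]
and let $S''$ consist of $d\leftarrow d$ and all rules $x_i\leftarrow x_{i'}$. Consider the rules whose body contains all of $x_1,x_2,x_3$. The only such rule in $(QS)(S'S'')$ is $w\leftarrow x_1,x_2,x_3,d$. The only such rule in $(Q(SS'))S''$ is $w\leftarrow x_1,x_2,x_3$.
\end{example}

\subsection{Clocks}

The example uses different factors at different positions, whereas all factors of a power are equal. We therefore need a clock that tells the program which factor to imitate. Reserving about $\log n$ atoms for it would lose a polynomial factor in the number of bodies. Instead, we find the clock inside the body that is being produced.

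\begin{definition}
Let $D$ be a set of $m$ atoms. A \emph{clock} on $D$ is a triple $(\pi,M,Z)$, where $\pi$ is a permutation of $D$ of order $M>3m+4$ and $Z\subseteq D$. We write $Z_t:=\pi^t(Z)$. A set $C\subseteq D$ is \emph{marked} if $Z_t\subseteq C$ holds for exactly one residue $t$ modulo $M$.
\end{definition}

\begin{lemma}\label{lem:clock}
For $m\geq25$, there is a clock with $M<4m$ and $|Z|<\log m+3$ that has at least $2^m/72$ marked sets.
\end{lemma}
\begin{proof}
Let $p\geq21$ be the odd number in $\{m-5,m-4\}$. Let $\pi$ consist of a $p$-cycle, a $4$-cycle, and at most one fixed point. Then $M=4p>3p+19\geq3m+4$. Choose the integer $r$ so that $\xi:=p2^{-r}$ satisfies $1/3<\xi\leq2/3$. Since $2^r<3p$, we have $r+2\leq p$ and $r<\log m+2$. Call $r$ consecutive points of the $p$-cycle an \emph{arc}. Let $Z$ consist of one arc and one point of the $4$-cycle.

By the Chinese remainder theorem, $C$ is marked iff it contains exactly one point of the $4$-cycle and exactly one arc. For a uniformly random $C\subseteq D$, these two events are independent, and the first has probability $1/4$.

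With probability $2^{-r-2}$, the set $C$ contains a given arc and neither of the two adjacent points. In that case, any other arc contained in $C$ lies among the remaining $p-r-2$ points. The conditional probability that there is such an arc is at most $p2^{-r}=\xi$. Summing over the $p$ arcs, the second event has probability at least $\xi(1-\xi)/4\geq1/18$.
\end{proof}

\subsection{The Construction}

Fix a clock on $D=\{d_1,\ldots,d_m\}$ and put $\ell:=3m+4$, so that $\ell<M$. We add seven atoms $w,x_1,x_2,x_3,y_1,y_2,y_3$ and write $Y:=\{y_1,y_2,y_3\}$. The program $U$ contains the rules
\[
w\leftarrow w,\qquad y\leftarrow y\quad(y\in Y),\qquad d\leftarrow\pi(d)\quad(d\in D).
\]
For each $0\leq t\leq\ell$, it also contains the following rules \emph{of phase $t$}, \textbf{each with $Z_t$ added to its body}. The indices $i,i'$ range over $\{1,2,3\}$.
\[
\renewcommand{\arraystretch}{1.25}
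\begin{array}{l|l}
\text{phase }t&\text{rules}\\\hline
0&w\leftarrow x_1,x_2,x_3\\
1\text{ and }\ell-1&x_i\leftarrow x_1\\
3j\quad(1\leq j\leq m)&x_1\leftarrow x_1;\quad x_2\leftarrow x_1;\quad x_2\leftarrow x_2,\pi^{3j}(d_j);\quad x_3\leftarrow x_3\\
3j+1\quad(1\leq j\leq m)&x_1\leftarrow x_1;\quad x_1\leftarrow x_2;\quad x_2\leftarrow x_3;\quad x_3\leftarrow x_3\\
3j+2\quad(0\leq j\leq m)&x_i\leftarrow x_{i'}\\
\ell&x_1\leftarrow y_i
\end{array}
\]
There are at most $18m+23$ rules in total. The phases $3j,3j+1,3j+2$ are a copy of Example~\ref{exa:switch}. We call the third rule of phase $3j$ the \emph{$j$-th writing rule}.

\begin{proposition}\label{prop:select}
Let $k:=3M2^m$. For every family $\mathcal F$ of marked sets, there is a bracketing $\beta$ of length $k$ such that, for all marked sets $C$,
\[
w\leftarrow C\cup Y\in\beta(U)\quad\Leftrightarrow\quad C\in\mathcal F.
\]
\end{proposition}
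\begin{proof}
List the members of $\mathcal F$ as $C_0,C_1,\ldots$; there are at most $2^m$ of them. For each $C_q$, choose $\sigma_q$ with
\[
3Mq<\sigma_q\leq3Mq+M\quad\text{and}\quad Z_{k-\sigma_q}\subseteq C_q.
\]
The \emph{block} of $C_q$ consists of the levels $\sigma_q+1$ and $\sigma_q+\ell-1$ and, for each $1\leq j\leq m$, the level
\[
\begin{cases}
\sigma_q+3j&\text{if }\pi^{k-\sigma_q}(d_j)\notin C_q,\\
\sigma_q+3j+1&\text{if }\pi^{k-\sigma_q}(d_j)\in C_q.
\end{cases}
\]
This block contains no consecutive numbers and lies strictly between $3Mq$ and $3Mq+2M$. Levels from different blocks are therefore more than $M$ apart. Let $O$ be the union of all blocks and let $\beta:=\beta_O$. By Lemma~\ref{lem:derivation}, we may argue with $O$-derivations.

Each atom of $D$ has just one rule. Hence a node labelled $d\in D$ on level $h$ contributes exactly the label $\pi^{k-h}(d)$ to level $k$. In particular, a rule of phase $t$ whose body is placed on level $\sigma+t$ contributes $Z_{k-\sigma}$. If it is the $j$-th writing rule, it also contributes $\pi^{k-\sigma}(d_j)$. Every label from $D$ on level $k$ is contributed by some rule from the table.

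\smallskip
\emph{Members of $\mathcal F$ are derivable.} Let $C=C_q$ and $\sigma=\sigma_q$. Apply $w\leftarrow w$ up to level $\sigma-1$, and then apply the rule of phase $0$. This starts three paths. For $1\leq t\leq\ell$, continue them to level $\sigma+t$ by rules of phase $t$, as follows.

Write $(i,i',i'')$ if the paths carry $x_i,x_{i'},x_{i''}$. On the levels $\sigma,\sigma+1,\sigma+2$, use $(1,2,3),(1,1,1),(1,2,3)$. On the levels $\sigma+3j,\sigma+3j+1,\sigma+3j+2$, for $1\leq j\leq m$, use
\begin{align*}
&(1,1,3),\ (1,2,3),\ (1,2,3)&&\text{if }\pi^{k-\sigma}(d_j)\notin C,\\
&(1,2,3),\ (1,3,3),\ (1,2,3)&&\text{if }\pi^{k-\sigma}(d_j)\in C.
\end{align*}
On level $\sigma+\ell-1$, use $(1,1,1)$. From level $\sigma+\ell$ on, the paths carry $y_1,y_2,y_3$.

Identify nodes on the same level that have the same label from $D$. Labels are then repeated only on open levels, so we have an $O$-derivation. The $j$-th writing rule is used iff $\pi^{k-\sigma}(d_j)\in C$. The set of labels on level $k$ is thus $Y\cup Z_{k-\sigma}\cup C=Y\cup C$.

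\smallskip
\emph{No other marked set is derivable.} Consider an $O$-derivation of $w\leftarrow C\cup Y$, where $C$ is marked. The nodes labelled $w$ form a single path, which must end with the rule of phase $0$. Let $\sigma$ be the level on which the body of this rule is placed.

Call a node labelled by some $x_i$ or $y_i$ a \emph{control node}. There are none before level $\sigma$, and there are three on level $\sigma$. Every control node before level $k$ has exactly one control child, and every control node after level $\sigma$ has a control parent. So the number of control nodes per level cannot increase after level $\sigma$. It is three on level $k$. Hence the control nodes form three disjoint paths.

We next determine the phases. Suppose the body of a rule of phase $t$ is placed on level $h$. Then $Z_{t+k-h}\subseteq C$. We also have $Z_{k-\sigma}\subseteq C$, and $C$ is marked, so
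\[
t\equiv h-\sigma\pmod M.
\]
All rules for the atoms $x_i$ come from the table, no $x_i$ occurs on level $k$, and $\ell<M$. By induction on $t=1,\ldots,\ell$, all three paths therefore reach level $\sigma+t$ by rules of phase $t$. No rule from the table is used afterwards.

In particular, all three paths carry $x_1$ on the levels $\sigma+1$ and $\sigma+\ell-1$, so both levels are open. Their distance is $\ell-2<M$, so they belong to the same block and are its first and last elements. Thus $\sigma=\sigma_q$ for some $C_q\in\mathcal F$.

Now fix $1\leq j\leq m$. Level $\sigma+3j-1$ is closed, so the paths carry $x_1,x_2,x_3$ there, in some order.
\begin{itemize}
\item If $\pi^{k-\sigma}(d_j)\in C_q$, then level $\sigma+3j$ is closed. The path at $x_1$ stays at $x_1$. So the path at $x_2$ cannot move to $x_1$ and must use the $j$-th writing rule.
\item If $\pi^{k-\sigma}(d_j)\notin C_q$, then level $\sigma+3j+1$ is closed. The path at $x_3$ still carries $x_3$ on that level. A path using the $j$-th writing rule would carry $x_3$ there as well. So this rule is not used.
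\end{itemize}
It follows that $C=Z_{k-\sigma}\cup C_q=C_q\in\mathcal F$.
\end{proof}

Combining the construction with the clock of Lemma~\ref{lem:clock} gives our main result.

\begin{theorem}\label{thm:main}
For every $n\geq32$, there are a program $U$ over $n$ atoms, an exponent $k<n2^n$, and a set $X$ of at least $2^{n-14}$ rules with a common head, such that every subset of $X$ equals $\beta(U)\cap X$ for some bracketing $\beta$ of length $k$. In particular, $U$ has at least
\[
2^{2^{n-14}}
\]
distinct bracketed $k$-th powers.

The program $U$ consists of a permutation program on $n-4$ atoms and of rules whose heads are the other four atoms. It has fewer than $18n$ rules, each with fewer than $\log n+6$ body atoms.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:clock} and Proposition~\ref{prop:select} with $m=n-7$, and let $X$ consist of the rules $w\leftarrow C\cup Y$ with $C$ marked. Then $|X|\geq2^{n-7}/72>2^{n-14}$ and $k<12m2^{n-7}<n2^n$. The rules with heads in $D\cup Y$ form a permutation program. Finally, $18m+23<18n$, and each body has at most $|Z|+3$ atoms.
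\end{proof}

\begin{corollary}\label{cor:mu}
Let $\mu(n)$ be the largest number of distinct bracketed powers, of all exponents together, of a program over $n$ atoms. For $n\geq32$, we have $2^{n-14}\leq\log\mu(n)\leq n2^n$.
\end{corollary}

\begin{remark}
Only $2^n$ rules share a given head, so the size of $X$ in Theorem~\ref{thm:main} is optimal up to a constant factor. Moreover, for any program of the shape described there, the rules for the $n-4$ permuted atoms are the same in all bracketed $k$-th powers. Such a program has at most $2^{4\cdot2^n}$ bracketed $k$-th powers. Within this class, the maximal number of values of one power is therefore $2^{\Theta(2^n)}$.
\end{remark}

\section{Left-Nested Powers}\label{sec:left}

We now adopt the convention of \cite{Antic} and let the exponent vary instead of the brackets. We first compare the powers of $P$ with the iterates of $T_P$ (Theorem~\ref{thm:period}), and then we count them (Theorem~\ref{thm:left}).

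Write $B\to C$ if $C=\bigcup_{b\in B}E_b$ for some rules $b\leftarrow E_b\in P$. This is a binary relation on $2^A$, and $a\leftarrow C\in P^k$ iff $C$ can be reached from $\{a\}$ in exactly $k$ steps. By Fact~\ref{fact:Schwarz}, the sequence $(P^k)$ is periodic from the exponent $4^n$ on. Let $\per(P)$ be its least eventual period. Then
\begin{equation}\label{equ:count}
\per(P)\leq|\{P^k\mid k\geq1\}|\leq4^n+\per(P).
\end{equation}
Let $\per(T_P)$ be the least common multiple of the cycle lengths of $T_P$ on $2^A$. This is the least eventual period of the sequence $T_P^k=T_{P^k}$, so it divides $\per(P)$.

\subsection{Syntactic and Semantic Periods}

The two periods need not agree.

\begin{example}\label{exa:period}
Let $P$ consist of a permutation program $K$ on $A$ and all facts $a\leftarrow\emptyset$. Then $T_P$ is constant, whereas $P^k$ consists of $K^k$ and all facts. So $\per(P)/\per(T_P)$ is the order of $K$, which can be any of $1,\ldots,n$.
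\end{example}

We show that the quotient always divides $\Lambda_n$. By the example, no smaller positive integer has this property. The proof lengthens a derivation, and the difficulty is to keep its branches from merging. The next lemma takes care of this.

\begin{lemma}\label{lem:paths}
Let $\Gamma$ be a directed graph on a subset of $\mathbb Z\times A$ in which every edge raises the first coordinate, called the level, by one. Suppose that $\Gamma$ is invariant under shifting levels by $L\geq1$. Let $\emptyset\neq R\subseteq A$, let $t$ be a positive multiple of $L$, and suppose that there are pairwise vertex-disjoint paths from $(0,b)$ to $(t,b)$, for $b\in R$. Then, for every sufficiently large multiple $u$ of $\Lambda_nL$, there are $|R|$ vertex-disjoint paths from $\{0\}\times R$ to $\{u\}\times R$.
\end{lemma}
\begin{proof}
For $b\in R$, let $N_b$ be the set of multiples $v\geq0$ of $L$ for which there is a path from $(0,b)$ to $(v,b)$. This set contains $t$ and is closed under addition. A path from $(0,b)$ to $(nt,b)$ carries the same atom on two of the levels $0,L,\ldots,nL$. Repeating the piece between them shows that $nt+iL\in N_b$ for some $1\leq i\leq n$. Hence $\delta_b:=\gcd N_b$ divides both $t$ and $\Lambda_nL$. Being closed under addition, $N_b$ contains all large multiples of $\delta_b$. Choose $\Delta\geq1$ so that, for every $b\in R$, it contains all multiples of $\delta_b$ from $\Delta$ on.

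Let $u\geq n(\Delta+2t+2)$ be a multiple of $\Lambda_nL$, and let $S$ be a set of fewer than $|R|$ vertices. By Menger's theorem, it suffices to find a path from $\{0\}\times R$ to $\{u\}\times R$ that avoids $S$.

Since $|S|<n$, some $\Delta+2t+1$ consecutive levels between $0$ and $u$ contain no vertex of $S$. Among them, choose $i_0\equiv0$ and $i_1\equiv u$ modulo $t$ with $i_1-i_0\geq\Delta$. Both are multiples of $L$. Shifted copies of the given paths join $(0,b)$ to $(i_0,b)$, and $(i_1,b)$ to $(u,b)$. These pairs of paths are disjoint for different $b$, so for some $b$ both paths avoid $S$. As $\delta_b$ divides $t$ and $u$, it divides $i_1-i_0$. Hence there is a path from $(i_0,b)$ to $(i_1,b)$, and it avoids $S$ by the choice of the levels. Joining the three paths finishes the proof.
\end{proof}

We also need to discard branches that contribute nothing new to the final body. Given $C$ and $k$, put $X_j:=T_P^{k-j}(C)$ for $0\leq j\leq k$. A \emph{skeleton} of length $k$ for $a\leftarrow C$ is a sequence of sets $R_j\subseteq X_j$ with $R_0=\{a\}$ and $R_k=C$, such that for each $j<k$ one can choose rules $b\leftarrow E_b\in P$, for $b\in R_j$, with
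\begin{equation}\label{equ:skeleton}
R_{j+1}\subseteq\bigcup_{b\in R_j}E_b\subseteq X_{j+1}.
\end{equation}

\begin{lemma}\label{lem:skeleton}
A rule belongs to $P^k$ iff it has a skeleton of length $k$.
\end{lemma}
\begin{proof}
If $\{a\}=B_0\to\cdots\to B_k=C$, then $B_j\subseteq T_P(B_{j+1})$ for all $j<k$. So $B_j\subseteq X_j$, and the sets $B_j$ form a skeleton.

Conversely, given a skeleton, we construct $\{a\}=B_0\to\cdots\to B_k$ with $R_j\subseteq B_j\subseteq X_j$. For $b\in R_j$, use the rule from \eqref{equ:skeleton}. For $b\in B_j\setminus R_j$, use any rule with head $b$ and body contained in $X_{j+1}$; one exists because $X_j=T_P(X_{j+1})$. Since $R_k=X_k=C$, we get $B_k=C$.
\end{proof}

\begin{theorem}\label{thm:period}
For every program $P$ over $n$ atoms, $\per(P)$ divides $\Lambda_n\cdot\per(T_P)$.
\end{theorem}
\begin{proof}
Put $e:=\Lambda_n\per(T_P)$. Let $k\geq\max\{4^n,n^{n+1}2^n\}$ and $a\leftarrow C\in P^k$. We claim that $a\leftarrow C\in P^{k+u}$ for all sufficiently large multiples $u$ of $e$. This is clear for $C=\emptyset$, since $\emptyset\to\emptyset$.

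Let $C\neq\emptyset$ and take a skeleton. For $j=k-1,\ldots,0$ in turn, assign to each $c\in R_{j+1}$ a parent $b\in R_j$ with $c\in E_b$, and delete from $R_j$ all atoms that are not parents. The result is still a skeleton. Its parent maps are onto, so $1=|R_0|\leq\cdots\leq|R_k|\leq n$.

There is thus a run of more than $n^n2^n$ consecutive indices on which $|R_j|$ is constant. Within this run, the parent maps are bijections. Write each $R_j$ in the run as a tuple, in such a way that the parent maps preserve positions. Then two indices $j<j+t$ in the run have the same tuple and satisfy $X_j=X_{j+t}$.

It follows that $X_j$ lies on a cycle of $T_P$. Its length $L$ divides both $t$ and $\per(T_P)$. Let $(I_i)_{i\in\mathbb Z}$ run through this cycle so that $I_0=X_j$ and $I_i=T_P(I_{i+1})$. Then $I_i=X_{j+i}$ for $0\leq i\leq t$. Let $\Gamma$ have the vertices $(i,b)$ with $b\in I_i$. It has an edge from $(i,b)$ to $(i+1,c)$ whenever $c\in E\subseteq I_{i+1}$ for some rule $b\leftarrow E\in P$. The parent maps give disjoint paths from $(0,b)$ to $(t,b)$, for $b\in R_j$.

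For every large multiple $u$ of $e$, Lemma~\ref{lem:paths} now provides $|R_j|$ disjoint paths from $\{0\}\times R_j$ to $\{u\}\times R_j$. Let $R_i'$ be the set of atoms that they visit on level $i$, so that $R_0'=R_u'=R_j$. For $i<u$, each atom of $R_i'$ lies on exactly one path, and we choose for it a rule witnessing the next edge of that path. The sets $T_P^{k+u-i}(C)$, for $0\leq i\leq k+u$, are
\[
X_0,\ldots,X_j,\ I_1,\ldots,I_u,\ X_{j+1},\ldots,X_k.
\]
Hence $R_0,\ldots,R_j,R_1',\ldots,R_u',R_{j+1},\ldots,R_k$ is a skeleton of length $k+u$. The claim follows from Lemma~\ref{lem:skeleton}.

Choosing $u\equiv e$ modulo $\per(P)$, we obtain $P^k\subseteq P^{k+e}$ for all large $k$. Therefore
\[
P^k\subseteq P^{k+e}\subseteq\cdots\subseteq P^{k+e\per(P)}=P^k.
\]
So $e$ is an eventual period, and $\per(P)$ divides it.
\end{proof}

\subsection{The Number of Powers}

It remains to bound the semantic period. Different cycles of a monotone map may contain comparable sets, so Sperner's theorem does not apply to their union directly. It does apply once small prime factors are removed from the cycle lengths.

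\begin{theorem}\label{thm:left}
Let $\lambda(n)$ be the largest number of distinct left-nested powers of a program over $n$ atoms. Then
\[
g(W_n)\leq\lambda(n)\leq g(W_n)\exp\big(O(2^{n/2})\big).
\]
Consequently, $\ln\lambda(n)\sim\sqrt{W_n\ln W_n}=\Theta(n^{1/4}2^{n/2})$.
\end{theorem}
\begin{proof}
Let $\tau$ be a permutation of order $g(W_n)$ of the subsets of $A$ of size $\lfloor n/2\rfloor$, and put
\[
P:=\{a\leftarrow B\mid |B|=\lfloor n/2\rfloor,\ a\in\tau(B)\}.
\]
These subsets form an antichain, so $T_P$ agrees with $\tau$ on them. Thus $g(W_n)$ divides $\per(T_P)$, which divides $\per(P)$. This gives the lower bound.

Now let $P$ be arbitrary. Call a prime \emph{large} if it exceeds $2^{n/2}$. A cycle of $T_P$ has length at most $2^n$, so its length has at most one large prime factor, counted with multiplicity. Hence
\[
\per(T_P)=Np_1\cdots p_r,
\]
where the $p_i$ are distinct large primes and $N$ has no large prime factor. The number $N$ has $O(2^{n/2}/n)$ distinct prime factors, and every prime power dividing it is at most $2^n$. So $\ln N=O(2^{n/2})$.

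For each $i$, the operator $T_P$ has a cycle whose length is $p_i$ times a divisor of $N$. Therefore the monotone map $T:=T_P^N$ has a cycle $\mathcal O_i$ of length $p_i$. We claim that the union of these cycles is an antichain.

First let $I,J\in\mathcal O_i$ with $I\subseteq J$, and write $J=T^h(I)$. Then $I\subseteq T^h(I)\subseteq\cdots\subseteq T^{hp_i}(I)=I$, so $I=J$.

Next suppose that $I\in\mathcal O_i$ and $J\in\mathcal O_j$ satisfy $I\subseteq J$, where $i\neq j$. Then $T^h(I)\subseteq T^h(J)$ for all $h\geq0$. By the Chinese remainder theorem, every member of $\mathcal O_i$ is contained in every member of $\mathcal O_j$. Let $K$ be the union of the members of $\mathcal O_i$. Then $p_i\leq2^{|K|}$ and $p_j\leq2^{n-|K|}$, which contradicts $p_ip_j>2^n$. This proves the claim.

Sperner's theorem now gives $p_1+\cdots+p_r\leq W_n$, and so $p_1\cdots p_r\leq g(W_n)$. By \eqref{equ:count} and Theorem~\ref{thm:period}, the program $P$ has at most $4^n+\Lambda_nNg(W_n)$ left-nested powers. Since $\Lambda_n\leq n^n$, the upper bound follows. The asymptotic formula follows from Fact~\ref{fact:Landau}.
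\end{proof}

\section{Separating All Bracketings}\label{sec:Tamari}

Theorem~\ref{thm:main} gives many values, but it allows different bracketings to agree. In this section, we determine how many atoms are needed for no two of them to agree, up to a lower-order term. We first allow different factors.

\begin{example}\label{exa:test}
Over $A_0:=\{x,y\}$, let
\[
F=\{x\leftarrow x,y\},\qquad
G=\left\{\begin{array}{l}x\leftarrow x\\y\leftarrow x\end{array}\right\},\qquad
H=\left\{\begin{array}{l}x\leftarrow x\\x\leftarrow y\end{array}\right\}.
\]
Then $(FG)H=H$ and $F(GH)=H\cup F$. For $1\leq i<j<k$, consider $k$ factors with $F$ in position $i$, with $G$ and $H$ in positions $j$ and $j+1$, and with the unit program elsewhere. After deleting the units, a bracketing $\beta$ gives $F(GH)$ if leaf $i$ lies outside the smallest subtree containing the leaves $j$ and $j+1$. Otherwise it gives $(FG)H$. So its value contains the rule $x\leftarrow x,y$ iff $s_\beta(j)\geq i$.
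\end{example}

We now run all these tests inside one program. Let $\Omega$ be a finite prefix-closed set of words whose letters are programs over $A_0$. We regard each word as padded on the left with infinitely many unit programs. Let $\omega^{(h)}\in\Omega$ arise from $\omega$ by deleting the last $h$ letters; it is the empty word if $\omega$ has length at most $h$. Let $(Z_\omega)_{\omega\in\Omega}$ be pairwise incomparable non-empty sets of new atoms. The program $V$ contains, for each $\omega\in\Omega$, the rules
\begin{align*}
b&\leftarrow B\cup Z_\omega&&\text{for each rule $b\leftarrow B$ in the last letter of the padded word $\omega$},\\
z&\leftarrow Z_\omega&&\text{for each }z\in Z_{\omega^{(1)}}.
\end{align*}

\begin{lemma}\label{lem:simulate}
Let $\beta$ have length $k$, let $\omega\in\Omega$, and let $R_1,\ldots,R_k$ be the last $k$ letters of the padded word $\omega$. The rules of $\beta(V)$ with body contained in $A_0\cup Z_\omega$ are exactly
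\[
b\leftarrow B\cup Z_\omega\quad\text{for }b\leftarrow B\in\beta(R_1,\ldots,R_k),
\qquad\text{and}\qquad
z\leftarrow Z_\omega\quad\text{for }z\in Z_{\omega^{(k)}}.
\]
\end{lemma}
\begin{proof}
We use induction on $k$, for all $\omega$ at once. For $k=1$, the claim holds because the sets $Z_\omega$ are incomparable.

Let $\beta=\beta_1\beta_2$ with lengths $k_1$ and $k_2$, and put $\eta:=\omega^{(k_2)}$. A rule of $\beta(V)$ with body in $A_0\cup Z_\omega$ arises by unfolding a rule $\rho$ of $\beta_1(V)$ with rules of $\beta_2(V)$ whose bodies lie in $A_0\cup Z_\omega$. By induction, the heads of the latter rules lie in $A_0\cup Z_\eta$. So the induction hypothesis for $\beta_1$ and $\eta$ applies to $\rho$. It shows that $\rho$ is either $b\leftarrow B\cup Z_\eta$ with $b\leftarrow B\in\beta_1(R_1,\ldots,R_{k_1})$, or $z\leftarrow Z_\eta$ with $z\in Z_{\omega^{(k)}}$.

In the unfolding, each atom of the non-empty set $Z_\eta$ is replaced by $Z_\omega$. Each $c\in B$ is replaced by $E_c\cup Z_\omega$ for some rule $c\leftarrow E_c\in\beta_2(R_{k_1+1},\ldots,R_k)$. By induction, all these choices are available. They give exactly the stated rules.
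\end{proof}

\begin{theorem}\label{thm:Tamari}
Let $k\geq3$.
\begin{enumerate}
\item If $n\geq2$ and $W_{n-2}\geq\binom{k+1}{2}$, then there is a program $V$ over $n$ atoms such that, for all bracketings $\beta,\gamma$ of length $k$,
\[
\beta(V)\subseteq\gamma(V)\quad\Leftrightarrow\quad\beta\leq\gamma.
\]
\item If all bracketings of a product of $k$ programs over $n$ atoms have distinct values, then $n2^n\geq\binom{k-1}{2}$.
\end{enumerate}
Hence the least number $n(k)$ of atoms of a program whose $k$-th power has a different value for every bracketing satisfies
\[
2\log k-\log\log k-O(1)\leq n(k)\leq2\log k+\tfrac12\log\log k+O(1).
\]
\end{theorem}
\begin{proof}
(1) Let $\Omega$ consist of all prefixes of the words
\[
\omega_{ij}:=F\,\underbrace{1\cdots1}_{j-i-1}\,G\,H\,\underbrace{1\cdots1}_{k-j-1},\qquad1\leq i<j<k.
\]
A prefix containing $H$ is again one of these words. The other prefixes are the empty word and $k-2$ words of each of the forms $F1\cdots1$ and $F1\cdots1G$. So
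\[
|\Omega|=\binom{k-1}{2}+2k-3<\binom{k+1}{2},
\]
and we can choose the sets $Z_\omega$ in the middle layer of the subsets of $n-2$ new atoms. By Lemma~\ref{lem:simulate} and Example~\ref{exa:test},
\[
x\leftarrow\{x,y\}\cup Z_{\omega_{ij}}\in\beta(V)\quad\Leftrightarrow\quad s_\beta(j)\geq i.
\]
Thus $\beta(V)\subseteq\gamma(V)$ implies $s_\beta(j)\leq s_\gamma(j)$ for all $j$, which gives $\beta\leq\gamma$ by Fact~\ref{fact:HT}. The converse is \eqref{equ:mono}.

(2) Every bracketing other than the right-nested one has a subtree $(\alpha_1\alpha_2)\alpha_3$ in which $\alpha_1$ is a leaf. Rotating this subtree raises $\sum_js_\beta(j)$ by exactly one. The sum is $0$ for the left-nested bracketing and $\binom{k-1}{2}$ for the right-nested one. So the two are joined by a sequence of $\binom{k-1}{2}$ rotations. If all values are distinct, then by \eqref{equ:mono} each rotation adds a rule and removes none. There are only $n2^n$ rules.

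The bounds on $n(k)$ follow from (1), (2), and $W_n=\Theta(2^n/\sqrt n)$.
\end{proof}

\section{Related Work}

Our starting point is Anti\'c \cite{Antic}, from which we take composition, left-nested powers, and the identity $T_{PR}=T_P\circ T_R$. His later work studies Green's relations on programs \cite{AnticGreen} and the Kleene star and generating sets in the associative Krom fragment \cite{AnticKrom}. We are not aware of earlier results on the maximal number of powers of a Horn program.

The closest other work concerns \emph{multirelations}. A program is a subset of $A\times2^A$, and its composition coincides with the one that Peleg \cite{Peleg} defined for concurrent dynamic logic. Furusawa and Struth \cite[\S3]{FS} prove the inclusion \eqref{equ:semi}, describe the relation on subsets that we use in \S\ref{sec:left}, and give a multirelation $R$ on three points with $(RR)R\neq R(RR)$. So it was known that a power can depend on its bracketing. Theorems~\ref{thm:main} and~\ref{thm:Tamari} show how strong this dependence can be, and they apply verbatim to multirelations on a finite set.

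Cs\'ak\'any and Waldhauser \cite{CW} measure non-associativity by the \emph{associative spectrum}, which counts the distinct operations induced by the bracketings of length $k$. There, each pair of bracketings may be separated by its own tuple of arguments. Theorem~\ref{thm:Tamari} separates all pairs by one tuple, all of whose entries are equal.

The operator $T_P$ is a monotone Boolean network. It is folklore that each cycle of such a network is an antichain and that every map defined on an antichain extends to a monotone map. These observations give the lower bound in Theorem~\ref{thm:left} and underlie the sets $Z_\omega$ in \S\ref{sec:Tamari}. Our contribution to Theorem~\ref{thm:left} is the upper bound. For conjunctive networks, the maximal cycle length is $g(n)$; see \cite[Corollary 12]{ABGS}.

Finally, the use of a unique run of logarithmic length as a position marker in Lemma~\ref{lem:clock} is borrowed from the prefix-synchronized codes of Gilbert \cite{Gilbert}.

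\section{Future Work}

Our construction selects rules for one head. The upper bound in Corollary~\ref{cor:mu} allows all $n$ heads to vary independently, and we have not closed the resulting gap.

\begin{problem}
Determine the order of $\log\mu(n)$ between $2^n$ and $n2^n$.
\end{problem}

The clock also requires bodies of logarithmic size. It would be interesting to know whether $2^{\Omega(2^n)}$ bracketed powers are possible when every rule has at most two body atoms.

\section{Conclusion}

We counted the programs obtained by composing one program with itself. With brackets nested to the left, the immediate consequence operator determines the period up to a divisor of $\lcm(1,\ldots,n)$, and the logarithm of the maximal number of powers is asymptotic to $\ln g(W_n)$. With free brackets, one power of a permutation program extended by rules for four atoms can already take $2^{\Theta(2^n)}$ values, all with the same operator. Associativity modulo subsumption equivalence thus leaves room for doubly exponential syntactic variation, even very close to the Krom and minimalist classes.

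\begin{thebibliography}{99}
\bibitem{Antic} C.~Anti\'c. Sequential composition of propositional logic programs. \emph{Ann. Math. Artif. Intell.} 92 (2024), 505--533. arXiv:2009.05774.
\bibitem{AnticGreen} C.~Anti\'c. Sequential decomposition of propositional logic programs. arXiv:2304.13522, 2023.
\bibitem{AnticKrom} C.~Anti\'c. The algebra of Krom logic programs. arXiv:2606.15719, 2026.
\bibitem{ABGS} J.~Aracena, F.~Bridoux, L.~G\'omez, and L.~Salinas. Complexity of limit cycles with block-sequential update schedules in conjunctive networks. arXiv:2203.11361, 2022.
\bibitem{CW} B.~Cs\'ak\'any and T.~Waldhauser. Associative spectra of binary operations. \emph{Mult.-Valued Log.} 5 (2000), 175--200.
\bibitem{FS} H.~Furusawa and G.~Struth. Concurrent dynamic algebra. \emph{ACM Trans. Comput. Log.} 16(4) (2015). Numbering as in arXiv:1407.5819.
\bibitem{Gilbert} E.~N.~Gilbert. Synchronization of binary messages. \emph{IRE Trans. Inform. Theory} 6 (1960), 470--477.
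\bibitem{HT} S.~Huang and D.~Tamari. Problems of associativity: a simple proof for the lattice property of systems ordered by a semi-associative law. \emph{J. Combin. Theory Ser. A} 13 (1972), 7--13.
\bibitem{Landau} E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Arch. Math. Phys.} (3) 5 (1903), 92--103.
\bibitem{Pallo} J.~M.~Pallo. Enumerating, ranking and unranking binary trees. \emph{Comput. J.} 29 (1986), 171--175.
\bibitem{Peleg} D.~Peleg. Concurrent dynamic logic. \emph{J. ACM} 34 (1987), 450--479.
\bibitem{Schwarz} \v{S}.~Schwarz. On a sharp estimation in the theory of binary relations on a finite set. \emph{Czechoslovak Math. J.} 20 (1970), 703--714.
\end{thebibliography}
\end{document}
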